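\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bb}{\mathbf{b}}
\allowdisplaybreaks

\begin{document}

\title{The Capacity of Private Information Retrieval with Private Prefix Caches from Reed--Solomon Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) with private side information when storage is limited at both ends. Each of $K$ messages is encoded separately by an $(N,k)$ Reed--Solomon code across $N$ non-colluding databases. A user with room for $S$ messages holds prefixes of $M$ of them. It must hide which message it wants and which message has which prefix cached. Suppose that the cache leaves $d_1\geq\dots\geq d_K$ unknown symbols in each $k$-symbol stripe of the respective messages. We prove that, for one round of queries and long messages, the optimal normalized download cost over all linear and nonlinear schemes is
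$D^*=\frac1k\big(d_1+\frac{d_1d_2}{N}+\frac{d_1d_2d_3}{N^2}+\dots+\frac{d_1d_2\cdots d_K}{N^{K-1}}\big)$.
For general prefix lengths, this expression is averaged over the stripes. The formula contains the Wei--Ulukus theorem for replicated databases and the Banawan--Ulukus theorem for an empty cache. It has two consequences that do not occur under replication. First, a private cache gives a global gain. For $k=N$, $M=K$ and $S$ a positive multiple of $K/N$, the cost is at most $K/S-1$, whereas caching whole messages or whole stripes costs $K-S$. Second, hiding the identities of the cached messages can strictly increase the cost. We also find the best prefix placement for every $M$ and every rational $S$. In the capacity-achieving scheme, each database returns truncated sums of products of multivariate polynomials, and the queries do not depend on which messages are cached.
\end{abstract}

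\section{Introduction}

In private information retrieval (PIR), a user fetches one of $K$ messages from $N$ databases, and no database may learn which one. In PIR with private side information (PIR-PSI), the user already holds parts of some messages, and their identities must be hidden as well. Wei and Ulukus \cite{WU} asked how a user with a limited cache should fill it for this task. They answered the question for prefix caches when every database stores the whole library. In their answer, the download cost is linear in the ordered cached fractions. At best, a cache that holds a fraction $r$ of the library removes a fraction $r$ of the download. We show that this conclusion is special to replication, and we determine the capacity when the databases also save storage, by means of an erasure code.

An example shows what is at stake. Let $K=5$ messages be cut into stripes of $k=3$ symbols. Each stripe is read as a polynomial of degree at most two, and each of $N=4$ databases stores one value of this polynomial. The user can access $M=3$ messages in advance and has room for $S=1$. It could keep one full message. It could keep a third of the stripes of each accessible message. It could also keep the leading symbol of every stripe of these three messages. The first two options let the user cancel some stored symbols outright. The third lets it cancel none, because the cache is then independent of the content of each database. However, it lowers the degree of the unknown polynomials, so that the databases look more redundant. Can the user exploit this redundancy without revealing which messages have it? We will see that it can: the optimal costs of the three options are about $2.73$, $2.62$ and $2.41$. For high-rate codes and large libraries, the advantage of the third option can be arbitrarily large.

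\textit{Related Work:} PIR was introduced in \cite{Chor}. For replicated databases, Sun and Jafar \cite{SJ} found the optimal normalized download cost $\sum_{j=1}^{K}N^{-(j-1)}$. Retrieval from coded storage was studied in \cite{SRR,CHY,TGE}. Banawan and Ulukus \cite{BU} proved that the optimal cost for an $(N,k)$ maximum distance separable (MDS) code is $\sum_{j=1}^{K}(k/N)^{j-1}$. Kumar et al.\ \cite{KGRS} encode different files with nested Reed--Solomon codes of different dimensions. Their user has no cache, the dimension of each file is public, and their protocol treats all interference as a word of the largest code.

Tandon \cite{Tandon} showed that, with replicated databases, a public cache of size $S$ multiplies the cost by exactly $1-S/K$. A cache that is unknown to the databases can do better if the queries may leak information about it \cite{Kadhe,WBU1}. PIR-PSI forbids such leakage. It was introduced by Kadhe et al.\ \cite{Kadhe}, and Chen, Wang and Jafar \cite{CWJ} showed that $M$ privately cached full messages act like $M$ deleted messages. Variants with partially known caches, several demands and noisy side information are considered in \cite{WBU2,SSM,ZC}. The closest work is \cite{WU}. For cached fractions $r_1\leq\dots\leq r_K$, it obtains $\sum_j(1-r_j)/N^{j-1}$ and concludes that equal fractions are best. All the works in this paragraph assume that each database stores the whole library.

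\textit{The present work} keeps the user of \cite{WU} and gives it the coded databases of \cite{BU}. Once the cache is subtracted, the messages are stored with codes of dimensions $d_1\geq\dots\geq d_K$, in an order that must remain secret. We prove that the optimal cost is
\begin{align*}
D^*=\frac1k\sum_{j=1}^K\frac{d_1d_2\cdots d_j}{N^{j-1}}.
\end{align*}
Thus, caching a symbol of the $j$th message reduces the $j$th term and every later term. When all the $d_j$ are equal, the formula is the result of \cite{BU} for the smaller code. The difficulty lies in unequal dimensions, which arise whenever the user cannot access every message. The converse then has to use a different hypothesis about the cache at each step of its induction. The scheme has to align interference for all $K!$ orders at once, by an amount that changes from one step of the order to the next. We do this with multiplication in a truncated polynomial ring. From the formula we derive the optimal prefix placement, an unbounded gain over caching whole stripes, and a strict price for the privacy of side information.

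\section{System Model}

We write $[K]=\{1,\dots,K\}$ and measure entropy in $q$-ary units. The messages $W_1,\dots,W_K$ are independent and uniform over $\F_q^L$, where $L=kT\ell$. Each message has $T$ segments, each segment has $\ell$ stripes, and each stripe is a list $(w_k,w_{k-1},\dots,w_1)$ of $k$ symbols. Here $1\leq k\leq N$, the number $T$ is fixed, and $\ell$ grows. For each stripe, database $n\in[N]$ stores
\begin{align}
g_{1,n}w_1+g_{2,n}w_2+\dots+g_{k,n}w_k.
\end{align}
For a Reed--Solomon code, $g_{c,n}=\alpha_n^{c-1}$ with distinct $\alpha_1,\dots,\alpha_N\in\F_q$. We only use the following \emph{nested MDS property}: for every $d\in[k]$, any $d$ columns of the matrix $(g_{c,n})_{c\in[d],\,n\in[N]}$ are linearly independent. We denote the content of database $n$ by $Y_n$ and the code rate by $\rho=k/N$.

A \emph{caching scheme} is a public array of integers
\begin{align}\label{eq_nested}
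k\geq d_1(t)\geq d_2(t)\geq\dots\geq d_K(t)\geq 0,\qquad t\in[T].
\end{align}
In the prefetching phase, the messages are matched with the roles $1,\dots,K$ by a secret permutation $\bH$. For the message in role $j$, the user caches the first $k-d_j(t)$ symbols of every stripe in segment $t$. The symbols $w_{d_j(t)},\dots,w_1$ remain unknown. We denote the cache content by $\mathcal{W}_\bH$. The cached fractions and the memory size are
\begin{align}
r_j=1-\frac{1}{kT}\sum_{t=1}^Td_j(t),\qquad S=\sum_{j=1}^Kr_j.
\end{align}
If only $M$ messages are accessible, then $d_j(t)=k$ for all $j\leq K-M$. Note that $r_1\leq\dots\leq r_K$, which is the reverse of the order in \cite{WU}.

This model covers prefixes of any rational lengths under both usual file layouts. If a message is written stripe after stripe, a prefix consists of whole stripes, and $d_j(t)\in\{0,k\}$. If it is written as $k$ chunks, each of which contributes one symbol to every stripe, then $d_j(t)$ is $k(1-r_j)$ rounded up or down.

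In the retrieval phase, the user wants $W_\theta$, where $\theta\in[K]$ is arbitrary. In particular, $W_\theta$ may be partly cached. The pair $(\theta,\bH)$ is independent of the messages. The user sends one round of randomized queries $Q_{1:N}^{[\theta,\bH]}$, and database $n$ returns $A_n^{[\theta,\bH]}$, where
\begin{align}\label{eq_QA}
I\big(W_{1:K};Q_{1:N}^{[\theta,\bH]}\big)=0,\qquad H\big(A_n^{[\theta,\bH]}\,\big|\,Q_n^{[\theta,\bH]},Y_n\big)=0.
\end{align}
For every $(\theta,\bH)$, the probability of decoding error must vanish as $\ell\to\infty$. Fano's inequality then gives
\begin{align}\label{eq_rel}
H\big(W_\theta\,\big|\,\mathcal{W}_\bH,Q_{1:N}^{[\theta,\bH]},A_{1:N}^{[\theta,\bH]}\big)=o(L).
\end{align}
Privacy requires that, for all $n$, $\theta$, $\theta'$, $\bH$ and $\bH'$,
\begin{align}\label{eq_priv}
\big(Q_n^{[\theta,\bH]},A_n^{[\theta,\bH]},W_{1:K}\big)\sim\big(Q_n^{[\theta',\bH']},A_n^{[\theta',\bH']},W_{1:K}\big),
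\end{align}
where $\sim$ denotes equality in distribution. Thus, a database learns neither which messages are cached nor which of them has which fraction cached.

As in \cite{WU}, the download is $D=\sum_nH(A_n^{[\theta,\bH]})$. By \eqref{eq_priv}, it does not depend on $(\theta,\bH)$. For a given caching scheme, $D^*$ is the infimum of the limit points of $D/L$ over all sequences of reliable and private schemes with $\ell\to\infty$. The capacity is $1/D^*$.

\section{Main Results and Discussions}

\begin{theorem}\label{thm_main}
Let $N$ non-colluding databases store the messages with an $(N,k)$ Reed--Solomon code, or with any code that has the nested MDS property. For every caching scheme \eqref{eq_nested}, the optimal normalized download cost of PIR-PSI is
\begin{align}\label{eq_main}
D^*=\frac{1}{kT}\sum_{t=1}^T\left(d_1(t)+\frac{d_1(t)d_2(t)}{N}+\dots+\frac{d_1(t)d_2(t)\cdots d_K(t)}{N^{K-1}}\right).
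\end{align}
This cost is approached by linear schemes whose queries do not depend on $\bH$.
\end{theorem}

We prove the lower bound in Section~\ref{sec_conv} and construct the schemes in Section~\ref{sec_ach}.

\begin{remark}
If only whole stripes are cached, then $d_1(t)\cdots d_j(t)=k^{j-1}d_j(t)$, and \eqref{eq_main} becomes
\begin{align}\label{eq_whole}
D^*=\sum_{j=1}^K(1-r_j)\rho^{\,j-1}.
\end{align}
For $k=1$, every caching scheme is of this kind, and \eqref{eq_whole} is the theorem of \cite{WU}. For $S=0$, it is the formula of \cite{BU}.
\end{remark}

\begin{remark}
Since the queries do not depend on $\bH$, the same cache can serve any number of retrievals without being refreshed.
\end{remark}

\begin{remark}
Every linear MDS code, including a systematic one, has a basis with the nested MDS property once stripes are grouped into symbols of a large enough extension field. Indeed, an MDS code of dimension $d\geq2$ contains only $\binom{N}{d-1}$ lines of codewords with $d-1$ zeros. Over a large field some hyperplane of the code contains none of them, and this hyperplane is an MDS code of dimension $d-1$. Theorem~\ref{thm_main} then applies to prefixes taken in the resulting basis. The databases keep their contents, and the user caches linear combinations of symbols of each message.
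\end{remark}

\begin{remark}\label{rem_price}
For $k=1$, the converse of \cite{WU} holds for each fixed $\bH$, so hiding $\bH$ is free. This fails for coded databases. Let $(N,k)=(3,2)$, $K=2$, $T=1$ and $(d_1,d_2)=(2,1)$. Then $D^*=4/3$, but a public $\bH$ allows the cost $7/6$. To see this, call the uncached message $a$ and the other one $b$, and give each nine privately permuted stripes. Each database returns four symbols of $a$, one symbol of $b$, and two sums of a symbol of $a$ and a symbol of $b$. In doing so it uses six stripes of $a$ and three of $b$. To retrieve $a$, use every stripe of $a$ at two databases. Use the same three stripes of $b$ everywhere, each of them alone at one database. To retrieve $b$, use every stripe of $b$ at one database. Use the same six stripes of $a$ everywhere, each of them alone at two databases. In both cases the interference is decoded and cancelled, and the cost is $21/18=7/6$.
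\end{remark}

We now find the best caching scheme. For $M\in[K]$ and $d\in\{0,\dots,k\}$, let
\begin{align}
F_M(d)=\sum_{j=1}^{K-M}\rho^{\,j-1}+\rho^{\,K-M-1}\sum_{j=1}^M\left(\frac dN\right)^j,
\end{align}
and extend $F_M$ to $[0,k]$ by linear interpolation. The extension is convex.

\begin{corollary}\label{cor_M}
For $M$ accessible messages and a rational memory size $S\leq M$, the minimum of $D^*$ over all caching schemes \eqref{eq_nested} is $F_M(\bar d)$, where $\bar d=k(1-S/M)$. It is attained by treating the $M$ messages alike and leaving $\lfloor\bar d\rfloor$ or $\lceil\bar d\rceil$ unknown symbols in each of their stripes.
\end{corollary}

\begin{Proof}
Let $\psi_M(x)=x+x^2+\dots+x^M$. We claim that, for $1\geq p_1\geq\dots\geq p_M\geq0$,
\begin{align}\label{eq_avg}
\sum_{j=1}^Mp_1\cdots p_j\geq\frac1M\sum_{i=1}^M\psi_M(p_i).
\end{align}
This is an equality for $M=1$. For $M\geq2$, induction shows that the left side is at least $\frac{1}{M-1}\sum_{i=2}^Mp_1(1+\psi_{M-1}(p_i))$. It is therefore enough to prove that
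\begin{align}
x\big(1+\psi_{M-1}(y)\big)-\frac1M\psi_M(x)-\frac{M-1}{M}\psi_M(y)\geq0,\qquad 0\leq y\leq x\leq1.
\end{align}
The left side is concave in $x$ and vanishes at $x=y$. At $x=1$ it equals $\psi_{M-1}(y)-\frac{M-1}{M}\psi_M(y)$, which is nonnegative because the powers of $y$ do not increase. This proves \eqref{eq_avg}.

Apply \eqref{eq_avg} in each segment to the numbers $d_j(t)/N$ with $j>K-M$. By \eqref{eq_main} and Jensen's inequality,
\begin{align}
D^*\geq\frac{1}{MT}\sum_{t=1}^T\sum_{j>K-M}F_M(d_j(t))\geq F_M(\bar d).
\end{align}
Both steps are equalities for the stated scheme.
\end{Proof}

\begin{corollary}\label{cor_K}
For a rational memory size $S$, the best cost over caching schemes \eqref{eq_nested} does not increase with $M$. If $r=S/K$ is a multiple of $1/k$, its value at $M=K$ is
\begin{align}\label{eq_best}
\sum_{j=1}^K(1-r)^j\rho^{\,j-1}.
\end{align}
\end{corollary}

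\begin{Proof}
A caching scheme for $M$ accessible messages is also one for $M+1$. The expression \eqref{eq_best} is $F_K(k(1-r))$.
\end{Proof}

\begin{remark}
With whole stripes, the best value of \eqref{eq_whole} is $(1-r)\sum_j\rho^{\,j-1}$. In \eqref{eq_best}, the cache also lowers the effective code rate from $\rho$ to $(1-r)\rho$. The effect is largest for $k=N$, where \eqref{eq_whole} always equals $K-S$. In this case, if $S/M$ is a positive multiple of $1/N$, Corollary~\ref{cor_M} gives the cost
\begin{align}
K-M+\left(\frac MS-1\right)\left(1-\Big(1-\frac SM\Big)^M\right).
\end{align}
For $M=K$, this is at most $(K-S)/S$. The last term has the same form as the delivery rate of decentralized coded caching \cite{MN}, although there is only one user here.
\end{remark}

\section{Converse Proof}\label{sec_conv}

We follow the pattern of \cite{SJ,BU,WU}, with an interference bound followed by an induction. The new point is to express both through one set function that does not involve the cache. This allows us to change $\bH$ during the induction.

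For $E\subseteq[K]\times[T]$, let $Y_n(E)$ be the symbols that database $n$ stores for segment $t$ of message $i$, over all $(i,t)\in E$. Define
\begin{align}
f_n(E)=H\big(A_n^{[\theta,\bH]}\,\big|\,Q_n^{[\theta,\bH]},Y_n(E^c)\big),\qquad f(E)=\frac1N\sum_{n=1}^Nf_n(E).
\end{align}
By \eqref{eq_priv}, these quantities do not depend on $(\theta,\bH)$. They are nondecreasing in $E$, and $D\geq Nf([K]\times[T])$. We omit the superscript $[\theta,\bH]$ below.

For a function $a:[K]\times[T]\to\{0,\dots,k\}$, let $Z_a$ consist of the first $k-a(i,t)$ symbols of every stripe in segment $t$ of message $i$, for all $(i,t)$. We write $\{a\geq u\}$ for the set of pairs with $a(i,t)\geq u$.

\begin{lemma}[Layered interference bound]\label{lem_int}
For every $(\theta,\bH)$ and every $a$,
\begin{align}\label{eq_int}
\sum_{u=1}^kf(\{a\geq u\})\leq H(A_{1:N}|Q_{1:N},Z_a)\leq Nf(\{a\geq1\}).
\end{align}
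\end{lemma}

When $a$ takes only the values $0$ and $k$, the left inequality expresses the independence of any $k$ answers, which is used in \cite{BU}.

\begin{Proof}
Let $n_1,\dots,n_u$ be distinct databases, with $u\leq k$, and let $E=\{a\geq u\}$. We first show that
\begin{align}\label{eq_key}
H\big(A_{n_u}\,\big|\,Q_{1:N},Z_a,Y_{n_1},\dots,Y_{n_{u-1}}\big)=f_{n_u}(E).
\end{align}
Consider a stripe of which $Z_a$ leaves $d$ symbols unknown, and apply the nested MDS property. If $d\leq u-1$, the conditioning determines the stripe. If $d\geq u$, the symbol of this stripe at database $n_u$ is still uniform. Different stripes are independent of each other and of the queries. Hence the conditioning in \eqref{eq_key} fixes $Q_{n_u}$ and $Y_{n_u}(E^c)$, and leaves $Y_{n_u}(E)$ uniform. The conditioning in the definition of $f_{n_u}(E)$ does the same. Since $A_{n_u}$ is a function of $(Q_{n_u},Y_{n_u})$, this proves \eqref{eq_key}.

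The right inequality in \eqref{eq_int} follows from subadditivity and \eqref{eq_key} with $u=1$. For the left one, take distinct $n_1,\dots,n_k$. By the chain rule, \eqref{eq_QA} and \eqref{eq_key},
\begin{align}
H(A_{1:N}|Q_{1:N},Z_a)\geq\sum_{u=1}^kH\big(A_{n_u}\,\big|\,Q_{1:N},Z_a,A_{n_1},\dots,A_{n_{u-1}}\big)\geq\sum_{u=1}^kf_{n_u}(\{a\geq u\}).
\end{align}
Averaging over all choices of $(n_1,\dots,n_k)$ completes the proof.
\end{Proof}

Let $\gamma_j(t)=d_1(t)\cdots d_j(t)/N^j$. We call $E$ a \emph{staircase} with heights $m(t)\in\{0,\dots,K\}$ if $E=\{(i_j,t):j\leq m(t)\}$ for some ordering $i_1,\dots,i_K$ of the messages.

\begin{lemma}[Product induction lemma]\label{lem_ind}
Every staircase $E$ with heights $m(t)$ satisfies
\begin{align}
f(E)\geq\ell\sum_{t=1}^T\sum_{j=1}^{m(t)}\gamma_j(t)-o(L).
\end{align}
\end{lemma}

\begin{Proof}
We use induction on $\max_tm(t)$, for all orderings at once. There is nothing to prove when all heights are zero. Otherwise, choose the $\bH$ that puts message $i_j$ in role $j$, and choose $\theta=i_1$. Set $a(i_j,t)=d_j(t)$ for $j\leq m(t)$, and $a(i_j,t)=0$ for $j>m(t)$. Let $a'$ agree with $a$, except that $a'(i_1,t)=0$ for all $t$. Then $\{a\geq1\}\subseteq E$, the variable $Z_a$ contains $\mathcal{W}_\bH$, and $Z_{a'}$ is equivalent to $(Z_a,W_\theta)$. Therefore,
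\begin{align}
Nf(E)&\stackrel{\eqref{eq_int}}{\geq}H(A_{1:N}|Q_{1:N},Z_a)\\
&\stackrel{\eqref{eq_rel}}{\geq}H(W_\theta,A_{1:N}|Q_{1:N},Z_a)-o(L)\\
&\stackrel{\eqref{eq_QA}}{=}H(W_\theta|Z_a)+H(A_{1:N}|Q_{1:N},Z_{a'})-o(L)\\
&\stackrel{\eqref{eq_int}}{\geq}\ell\sum_{t:\,m(t)\geq1}d_1(t)+\sum_{u=1}^kf(\{a'\geq u\})-o(L).\label{eq_step}
\end{align}
By \eqref{eq_nested}, the set $\{a'\geq u\}$ is a staircase for the ordering $i_2,\dots,i_K,i_1$. Its heights are
\begin{align}
m_u(t)=\big|\{j:2\leq j\leq m(t),\ d_j(t)\geq u\}\big|,
\end{align}
and their maximum is smaller than $\max_tm(t)$. For $1\leq j<m(t)$, exactly $d_{j+1}(t)$ values of $u$ satisfy $m_u(t)\geq j$. The induction hypothesis thus gives
\begin{align}
\sum_{u=1}^kf(\{a'\geq u\})\geq\ell\sum_{t=1}^T\sum_{j=1}^{m(t)-1}d_{j+1}(t)\gamma_j(t)-o(L)=N\ell\sum_{t=1}^T\sum_{j=2}^{m(t)}\gamma_j(t)-o(L).
\end{align}
We substitute this in \eqref{eq_step}, use $d_1(t)=N\gamma_1(t)$, and divide by $N$.
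\end{Proof}

The set $[K]\times[T]$ is a staircase with all heights equal to $K$. Hence
\begin{align}
\frac DL\geq\frac{Nf([K]\times[T])}{kT\ell}\geq\frac{N}{kT}\sum_{t=1}^T\sum_{j=1}^K\gamma_j(t)-o(1),
\end{align}
which is the lower bound in Theorem~\ref{thm_main}.

\section{Achievability Proof}\label{sec_ach}

We treat the segments separately, with independent randomness, and drop the index $t$. Let $p_j=d_j/N$, so that $\gamma_j=p_1\cdots p_j$, and let $\gamma_0=1$. The goal is to download about $\gamma_1+\dots+\gamma_K$ symbols per stripe from each database.

The converse suggests what an answer should look like. Any $j$ messages should occupy about $\gamma_1+\dots+\gamma_j$ dimensions per stripe in it. In the schemes of \cite{SJ,BU}, the increments of these dimensions form a geometric sequence. The redundancy removal of \cite{CWJ} cuts this sequence off after some term. Here the ratio $p_j$ may drop at every step.

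\subsection{Motivating Examples}

\subsubsection{$N=k=2$, $K=3$ and $(d_1,d_2,d_3)=(2,1,1)$}

In this example $M=2$ and $S=1$. Caching one full message would cost $2$, while Theorem~\ref{thm_main} promises $7/4$. Let the messages $a$, $b$ and $c$ have four stripes each, permuted privately and independently. To retrieve $a$, the user requests the following sums, whose pattern is that of \cite{SJ}. In each column, $a_i$ denotes the symbol of stripe $i$ of $a$ stored at that database, and likewise for $b_i$ and $c_i$.
\begin{center}
\begin{tabular}{|c|c|}
\hline
Database 1 & Database 2\\
\hline
$a_1,\quad b_1,\quad c_1$ & $a_4,\quad b_2,\quad c_2$\\
$a_2+b_2,\quad a_3+c_2,\quad b_3+c_3$ & $a_3+b_1,\quad a_2+c_1,\quad b_4+c_4$\\
$a_4+b_4+c_4$ & $a_1+b_3+c_3$\\
\hline
\end{tabular}
\end{center}
The other demands are handled symmetrically. Each database sees every stripe once, in a symmetric pattern, so the scheme is private.

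With a Reed--Solomon code, the two cached messages look replicated once the cache is subtracted. If $a$ is the uncached message, all interference can be cancelled, and both symbols of each stripe of $a$ are obtained. If $b$ is uncached, the entries without $b$ give one symbol of each stripe of $a$, which is enough. If $c$ is uncached, the entries without $c$ do the same. The cost is $14/8=7/4$.

\subsubsection{$N=k=2$, $K=4$ and $(d_1,d_2,d_3,d_4)=(2,2,1,1)$}

This example only illustrates the idea of the general scheme and is not used in the proof. The target dimensions for one, two, three and four messages are $1$, $2$, $5/2$ and $11/4$. Thus, no two messages should overlap in an answer, but any three should.

Represent the symbols of message $i$ at a database by a polynomial $P_i$ of degree at most $e$ in $e$ variables. For generic affine forms $x_1,\dots,x_4$, consider the pair
\begin{align}
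\Big(\sum_iP_i,\ \sum_ix_iP_i\Big).
\end{align}
Any two of the $P_i$ can be found from this pair when the others are known. Eliminating $P_1$ leaves $\sum_{i\geq2}(x_i-x_1)P_i$. Here the ranges of the second and third messages share the multiples of $(x_2-x_1)(x_3-x_1)$. These fill half of each range, because $\binom{2e-1}{e}=\frac12\binom{2e}{e}$. In the same way, the fourth message adds about a quarter when $e$ is large. The alignment comes from the commutativity of multiplication, so it holds for every order of the messages.

\subsection{General Achievable Scheme}

Let $m$ be the number of indices $j$ with $d_j>0$. If $m=0$, nothing is downloaded, so assume that $m\geq1$. The scheme uses one group of variables for each of the ratios $p_2,\dots,p_m$. The use of large sets of monomials to align interference goes back to Cadambe and Jafar \cite{CJ}. The decomposition \eqref{eq_U} below is of the kind known for stable monomial ideals \cite{EK}.

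\subsubsection{The Monomial Sets}

Let $B$ be a large multiple of $N$. For $l\in[m-1]$, \emph{group} $l$ consists of the variables $z_l,y_{l,1},\dots,y_{l,B}$. We also set $z_m=y_{m,1}=\dots=y_{m,B}=1$. For a monomial $v$, let $\deg_lv$ be its degree in group $l$, and let $\deg_{\leq l}v=\deg_1v+\dots+\deg_lv$. For integers $e_l\geq0$, to be chosen in Lemma~\ref{lem_count}, define
\begin{align}
\cX&=\{v:\ \deg_{\leq l}v\leq e_1+\dots+e_l\ \text{ for all }l\in[m-1]\},\label{eq_X}\\
\cX_j&=\{v\in\cX:\ \text{none of }z_1,\dots,z_{j-1}\text{ divides }v\},\qquad j\in[m],\\
\cU&=z_1\cX\cup z_2\cX\cup\dots\cup z_m\cX.
\end{align}
A monomial of $\cX$ stays in $\cX$ if one occurrence of a variable is replaced by $1$, or by a variable of the same or a later group.

Let $\cU_j$ be the set of $u\in\cU$ for which $j$ is the least index such that $z_j$ divides $u$. Suppose that $u=z_hv\in\cU_j$ with $v\in\cX$. Then $h\geq j$, and the replacement rule shows that $u/z_j\in\cX$. It follows that
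\begin{align}\label{eq_U}
\cU_j=z_j\cX_j,\qquad z_1\cX\cup\dots\cup z_j\cX=\cU_1\sqcup\dots\sqcup\cU_j,\qquad|\cU|=\sum_{j=1}^m|\cX_j|.
\end{align}

Call a monomial $v$ \emph{$\epsilon$-typical} if, for each $l\in[m-1]$, the number of $b\in[B]$ such that $y_{l,b}$ does not divide $v$ is within $\epsilon B$ of $p_{l+1}B$.

\begin{lemma}[Counting lemma]\label{lem_count}
The $e_l$ can be chosen as functions of $B$ so that the following hold as $B\to\infty$. For every $\epsilon>0$, the fraction of $\cX$ that is $\epsilon$-typical tends to one. For every $j\in[m]$, the ratio $|\cX_j|/|\cX|$ tends to $\gamma_j/p_1$.
\end{lemma}

\begin{Proof}
Let $\lambda_l=1-p_{l+1}$ for $l\in[m-1]$, and let $\lambda_m=1$. Then $0\leq\lambda_1\leq\dots\leq\lambda_{m-1}<\lambda_m$. Draw a random monomial with independent exponents, where a variable of group $l$ has exponent $\nu\geq0$ with probability $p_{l+1}\lambda_l^\nu$. The probability $\Pr(v)$ of a monomial $v$ is proportional to $\prod_l\lambda_l^{\deg_lv}$, with $0^0=1$.

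Let $e_l$ be a most likely value of $\deg_l$. The mean of $\deg_l$ is at most $N(B+1)$. By Markov's inequality, $\deg_l<2N(B+1)$ with probability at least $1/2$. Hence $\deg_l=e_l$ with probability at least $1/(4N(B+1))$. The monomials with $\deg_l=e_l$ for all $l$ lie in $\cX$ and have a common probability $\pi_0>0$. Therefore,
\begin{align}\label{eq_corner}
|\cX|\,\pi_0\geq\big(4N(B+1)\big)^{-m}.
\end{align}

Now let $v\in\cX$. The groups with $\lambda_l=0$ come first and have $e_l=0$, so $v$ has degree zero in them. Summation by parts over the other groups gives
\begin{align}\label{eq_tilt}
\frac{\Pr(v)}{\pi_0}=\prod_{l<m:\ \lambda_l>0}\left(\frac{\lambda_{l+1}}{\lambda_l}\right)^{e_1+\dots+e_l-\deg_{\leq l}v}\geq1.
\end{align}
By Hoeffding's inequality, the random monomial fails to be $\epsilon$-typical with probability at most $2m\exp(-2\epsilon^2B)$. By \eqref{eq_corner} and \eqref{eq_tilt}, the atypical fraction of $\cX$ is at most $2m(4N(B+1))^m\exp(-2\epsilon^2B)$, which tends to zero.

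Finally, $\cX$ is invariant under permutations of the variables within a group. Hence, for any $b_1,\dots,b_{j-1}$, exactly $|\cX_j|$ monomials of $\cX$ are divisible by none of $y_{1,b_1},\dots,y_{j-1,b_{j-1}}$. Averaging over $b_1,\dots,b_{j-1}$ and using typicality gives $|\cX_j|/|\cX|\to p_2\cdots p_j=\gamma_j/p_1$.
\end{Proof}

Let $\F$ be an extension field of $\F_q$, and let $\langle\cX\rangle$ be the span of $\cX$ over $\F$. Let $\Pi_\cU$ and $\Pi_\cX$ be the linear maps that delete from a polynomial all monomials outside $\cU$ and $\cX$, respectively. An \emph{affine form} is a polynomial of degree at most one. The next lemma says that no $j$ affine forms occupy more dimensions than $z_1,\dots,z_j$ do. This is what makes the scheme work for every $\bH$.

\begin{lemma}[Alignment lemma]\label{lem_align}
For $j\leq m-1$ and any affine forms $x_1,\dots,x_j$,
\begin{align}\label{eq_align}
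\dim\sum_{i=1}^j\Pi_\cU\big(x_i\langle\cX\rangle\big)\leq|\cX_1|+\dots+|\cX_j|.
\end{align}
\end{lemma}

\begin{Proof}
The left side is the rank of a matrix whose entries are linear in the coefficients of the forms. Specialization cannot increase rank, so we may take these coefficients to be indeterminates and work over their field of rational functions. The $j\times j$ matrix of the coefficients of $z_1,\dots,z_j$ is then invertible. The space in \eqref{eq_align} depends only on the span of the forms. We may therefore assume that $x_i-z_i$ contains none of $z_1,\dots,z_j$, for each $i\in[j]$.

Let $\mathcal{V}$ be the span of the polynomials $\Pi_\cU(x_iv)$ with $i\in[j]$ and $v\in\cX_i$. It suffices to show that $\Pi_\cU(x_iv)\in\mathcal{V}$ for all $i\in[j]$ and all $v\in\cX$. Give $z_h$ the weight $j+1-h$ for $h\in[j]$, and give all other variables the weight zero. The weight of a monomial is the sum of the weights of its variables, with multiplicity. We use induction on the weight of $v$, for all $i$ at once.

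If $v\in\cX_i$, there is nothing to prove. Otherwise, let $h<i$ be the least index such that $z_h$ divides $v$, and write $v=z_h\mu$. None of $\mu$, $x_h$ and $x_i$ involves $z_1,\dots,z_{h-1}$. Let $\xi$ be a monomial of one of the two forms $x_h$ and $x_i$, and let $\xi'$ be a monomial of the other. We claim that
\begin{align}\label{eq_claim}
\xi\mu\notin\cX\quad\Longrightarrow\quad\xi'\xi\mu\notin\cU.
\end{align}
For $l\geq h$, we have $\deg_{\leq l}(\xi\mu)\leq\deg_{\leq l}(z_h\mu)$. Hence, if $\xi\mu\notin\cX$, it violates the constraint in \eqref{eq_X} for some $l<h$. Suppose that $\xi'\xi\mu=z_{h'}v'$ with $v'\in\cX$. Then $h'\geq h>l$, so $\deg_{\leq l}v'=\deg_{\leq l}(\xi'\xi\mu)\geq\deg_{\leq l}(\xi\mu)$. Thus $v'$ violates the same constraint. This contradiction proves \eqref{eq_claim}.

It follows from \eqref{eq_claim} that
\begin{align}\label{eq_comm}
\Pi_\cU\big(x_i\,\Pi_\cX(x_h\mu)\big)=\Pi_\cU(x_ix_h\mu)=\Pi_\cU\big(x_h\,\Pi_\cX(x_i\mu)\big).
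\end{align}
The polynomial $\Pi_\cX(x_h\mu)$ is $v$ plus a combination of monomials of $\cX$ of smaller weight. Since $i>h$, every monomial of $\Pi_\cX(x_i\mu)$ also has smaller weight than $v$. By \eqref{eq_comm} and the induction hypothesis, $\Pi_\cU(x_iv)\in\mathcal{V}$.
\end{Proof}

\subsubsection{Queries and Answers}

We use the following \emph{cyclic assignment} twice. Suppose that $N$ divides $R$ and that $d\leq N$. Give database $n$ the indices $(n-1)Rd/N+1,\dots,nRd/N$, taken modulo $R$. Then each database gets $Rd/N$ indices, and each index in $[R]$ goes to exactly $d$ distinct databases.

\begin{lemma}[Mixing lemma]\label{lem_mix}
If $\F$ is large enough, there are invertible matrices $V_1,\dots,V_N\in\F^{B\times B}$ with the following property. Let $d\in[k]$, let $\cB\subseteq[B]$ have at least $Bd/N$ elements, and let $\mathbf{u}_1,\dots,\mathbf{u}_d\in\F^B$. If $V_n\sum_{c=1}^dg_{c,n}\mathbf{u}_c$ vanishes on $\cB$ for every $n$, then $\mathbf{u}_1=\dots=\mathbf{u}_d=0$.
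\end{lemma}

\begin{Proof}
It suffices to treat $|\cB|=Bd/N$. The conditions then form a square linear system, whose determinant is a polynomial in the entries of the $V_n$. Let the rows of $V_n$ indexed by $\cB$ be the unit vectors given by the cyclic assignment. By the nested MDS property, this system is nonsingular, so the polynomial is nonzero. Multiply these polynomials over all $(d,\cB)$, and multiply the result by $\prod_n\det V_n$. The product is nonzero and its degree does not depend on $\F$. Hence it has a non-root in every large enough field.
\end{Proof}

Fix $\eta\in(0,1)$. We will first take $B$ large, and then let $s\to\infty$, where $\F=\F_{q^s}$. Let $R$ be the largest multiple of $N$ such that
\begin{align}\label{eq_R}
R\leq(1-\eta)B^K|\cX|/p_1.
\end{align}
Take $\ell=Rs$, and group the stripes into $R$ stripes over $\F$. For message $i$, database $n$ then holds $Y_{n,i}=\sum_cg_{c,n}\mathbf{w}_{i,c}$, where $\mathbf{w}_{i,c}\in\F^R$ collects the symbols $w_c$ of the stripes.

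An \emph{array} assigns a polynomial to each position $\bb=(b_1,\dots,b_K)\in[B]^K$. Let $\mathcal{A}$ be the space of arrays with entries in $\langle\cX\rangle$. A \emph{line} is a set of $B$ positions that differ only in the coordinate $b_\theta$. Let $V_n^{(\theta)}$ be the invertible map on arrays that applies the matrix $V_n$ along every line.

The user draws the following objects uniformly and independently:
\begin{itemize}
\item an affine form $x_{i,b}$ over $\F$ for each $i\in[K]$ and $b\in[B]$;
\item a linear map $P_{n,\theta}:\F^R\to\mathcal{A}$ for each $n\in[N]$;
\item a linear map $P_i:\F^R\to\mathcal{A}$ for each $i\neq\theta$.
\end{itemize}
It sets $P_{n,i}=V_n^{(\theta)}P_i$ for $i\neq\theta$. The query to database $n$ consists of all the forms and of $P_{n,1},\dots,P_{n,K}$. For each position $\bb$, the database returns the $|\cU|$ coefficients of
\begin{align}\label{eq_answer}
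A_n(\bb)=\Pi_\cU\left(\sum_{i=1}^Kx_{i,b_i}\cdot\big(P_{n,i}Y_{n,i}\big)(\bb)\right).
\end{align}

The queries do not involve $\bH$. For every $\theta$, the forms and the $K$ maps seen by one database are independent and uniform, because $V_n^{(\theta)}$ is invertible. Hence the privacy constraint \eqref{eq_priv} holds exactly.

\subsubsection{Decoding}

For the analysis, rename the messages so that message $j$ has role $j$. If $\theta>m$, the desired segment is in the cache, so let $\theta\leq m$. Let $i_1<\dots<i_{m-1}$ be the elements of $[m]\setminus\{\theta\}$. Put $\kappa_j=d_{i_j}$ for $j<m$, and put $\kappa_m=0$. With $d_{m+1}=0$, we have
\begin{align}\label{eq_kappa}
\kappa_j=d_j\ \text{ for }j<\theta,\qquad\kappa_j=d_{j+1}\ \text{ for }j\geq\theta.
\end{align}

The user first subtracts the cached symbols from the answers. What remains has the form $\Phi_0\mathbf{w}+\Phi_1\mathbf{v}$. Here $\mathbf{w}=(\mathbf{w}_{\theta,c})_{c\leq d_\theta}$ holds the $d_\theta R$ desired symbols, and $\mathbf{v}$ collects the arrays $\mathbf{v}_{j,c}=P_{i_j}\mathbf{w}_{i_j,c}$ for $j<m$ and $c\leq\kappa_j$. We let the $\mathbf{v}_{j,c}$ range over all of $\mathcal{A}$, which can only make decoding harder. We proceed in four steps.

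\medskip\noindent\textit{Step 1: The interference has small rank.} For $i\neq\theta$, the form $x_{i,b_i}$ is constant along every line, so multiplication by it commutes with $V_n^{(\theta)}$. The map $\Pi_\cU$ also commutes with $V_n^{(\theta)}$. The interference at database $n$ is therefore
\begin{align}\label{eq_I}
V_n^{(\theta)}\sum_{c=1}^kg_{c,n}I_c,\qquad\text{where}\quad I_c(\bb)=\sum_{j:\,\kappa_j\geq c}\Pi_\cU\big(x_{i_j,b_{i_j}}\mathbf{v}_{j,c}(\bb)\big).
\end{align}
The arrays $I_c$ do not depend on $n$. The set $\{j:\kappa_j\geq c\}$ is an initial segment of $[m-1]$. By Lemma~\ref{lem_align}, $I_c(\bb)$ ranges over a space of dimension at most $\sum_{j:\kappa_j\geq c}|\cX_j|$. Summing over $c$ and $\bb$, we get, for every choice of the forms,
\begin{align}\label{eq_J}
\operatorname{rank}\Phi_1\leq J,\qquad\text{where}\quad J=B^K\sum_{j=1}^{m-1}\kappa_j|\cX_j|.
\end{align}

\medskip\noindent\textit{Step 2: There is room for the desired symbols.} For each $j\in[m]$ and $v\in\cX_j$, choose a largest possible set
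\begin{align}\label{eq_B}
\cB_{j,v}\subseteq\{b\in[B]:y_{j,b}\text{ divides }v\}\qquad\text{with}\qquad|\cB_{j,v}|\leq B(1-\kappa_j/N).
\end{align}
In particular, $\cB_{m,v}=[B]$. A \emph{slot} is a triple $(\bb,j,v)$ with $v\in\cX_j$ and $b_\theta\in\cB_{j,v}$. Let $\Sigma_\theta$ be the number of slots.

By \eqref{eq_kappa}, $\kappa_j/N\geq p_{j+1}$ for $j<m$. Hence $|\cB_{j,v}|\geq B(1-\kappa_j/N-\epsilon)$ whenever $v$ is $\epsilon$-typical. Lemma~\ref{lem_count} now gives
\begin{align}
\liminf_{B\to\infty}\frac{p_1\Sigma_\theta}{B^K|\cX|}&\geq\sum_{j=1}^m\gamma_j\Big(1-\frac{\kappa_j}{N}\Big)\\
&=\sum_{j<\theta}p_j(\gamma_{j-1}-\gamma_j)+\gamma_\theta\label{eq_tele}\\
&\geq p_\theta(1-\gamma_{\theta-1})+p_\theta\gamma_{\theta-1}=p_\theta.
\end{align}
In \eqref{eq_tele} we used \eqref{eq_kappa}, and the terms with $j\geq\theta$ telescope to $\gamma_\theta$. Comparing with \eqref{eq_R}, we see that, for all large $B$,
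\begin{align}\label{eq_slots}
\Sigma_\theta\geq Rd_\theta/N\qquad\text{for every }\theta\in[m].
\end{align}

\medskip\noindent\textit{Step 3: One choice of the parameters is decodable.} We exhibit forms and maps $P_{n,\theta}$ for which
\begin{align}\label{eq_full}
\operatorname{rank}\,[\,\Phi_0\ \ \Phi_1\,]=d_\theta R+J.
\end{align}
This choice depends on $\bH$. It only serves to show that a certain polynomial is nonzero. For all $b\in[B]$, take
\begin{align}
x_{i_j,b}=z_j\quad(j<m),\qquad x_{\theta,b}=y_{1,b}+\dots+y_{m-1,b}+1=\sum_{l=1}^my_{l,b}.
\end{align}
By \eqref{eq_U}, the $I_c(\bb)$ now range independently over the spans of $\bigcup_{j:\kappa_j\geq c}\cU_j$. The $N$ arrays in \eqref{eq_I} determine $I_1,\dots,I_k$, so $\operatorname{rank}\Phi_1=J$. Note that a monomial of $\cU_j$ can occur in $I_c$ only if $c\leq\kappa_j$.

To a slot $(\bb,j,v)$ we attach the array that has the monomial $z_jv/y_{j,b_\theta}$ at position $\bb$ and zeros elsewhere. This monomial lies in $\cX$ by the replacement rule. Distribute the $R$ stripes of the desired message by the cyclic assignment with $d=d_\theta$. By \eqref{eq_slots}, the stripes given to database $n$ can be matched with distinct slots. Let $P_{n,\theta}$ send the unit vector of each such stripe to the array of its slot, and send the other unit vectors to zero. Let $\sigma_n(\bb,j,v)$ be the entry of $\sum_{c\leq d_\theta}g_{c,n}\mathbf{w}_{\theta,c}$ that is placed in the slot $(\bb,j,v)$. We set it to zero if the triple is an unused slot or is not a slot.

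A slot contributes to $A_n(\bb)$ the polynomial
\begin{align}\label{eq_slot}
\sigma_n(\bb,j,v)\cdot\Pi_\cU\left(z_jv+\sum_{l\in[m]\setminus\{j\}}z_jv\,\frac{y_{l,b_\theta}}{y_{j,b_\theta}}\right).
\end{align}
Every monomial here is divisible by $z_j$ and by none of $z_1,\dots,z_{j-1}$. It therefore lies in $\cU_j$ or is deleted, and $z_jv$ is not deleted. Define the \emph{level} of a monomial of $\cU_j$ as its degree in group $j$ if $j<m$, and as minus its total degree if $j=m$. Then $z_jv$ has a strictly higher level than the other surviving monomials in \eqref{eq_slot}.

Suppose that $\Phi_0\mathbf{w}+\Phi_1\mathbf{v}=0$ and that some $\sigma_n(\bb,j,v)$ is nonzero. Keep this $j$ fixed. Among all $(n,\bb,v)$ with $\sigma_n(\bb,j,v)\neq0$, choose one for which $z_jv$ has the highest level, and consider the line through $\bb$. At any database, the only slots that contribute to the coefficient of $z_jv$ are those with this $j$ and this $v$. Reading this coefficient along the line, we obtain
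\begin{align}\label{eq_line}
\boldsymbol{\sigma}_{n}+V_{n}\sum_{c=1}^{\kappa_j}g_{c,n}\mathbf{u}_c=0\qquad\text{for all }n\in[N].
\end{align}
Here $\boldsymbol{\sigma}_n\in\F^B$ lists the values $\sigma_n(\cdot,j,v)$ along the line, and $\mathbf{u}_c\in\F^B$ lists the coefficients of $z_jv$ in $I_c$ along the line. Each $\boldsymbol{\sigma}_n$ vanishes on $[B]\setminus\cB_{j,v}$, which has at least $B\kappa_j/N$ elements by \eqref{eq_B}. If $\kappa_j>0$, Lemma~\ref{lem_mix} shows that $\mathbf{u}_1=\dots=\mathbf{u}_{\kappa_j}=0$. If $\kappa_j=0$, the sum in \eqref{eq_line} is empty. In both cases all the $\boldsymbol{\sigma}_n$ vanish, which is a contradiction.

Thus $\Phi_0\mathbf{w}+\Phi_1\mathbf{v}=0$ forces every $\sigma_n(\bb,j,v)$ to be zero. Each desired stripe then has $d_\theta$ vanishing code symbols, and the nested MDS property gives $\mathbf{w}=0$. Together with $\operatorname{rank}\Phi_1=J$, this proves \eqref{eq_full}.

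\medskip\noindent\textit{Step 4: Almost every choice is decodable.} The entries of $[\,\Phi_0\ \Phi_1\,]$ are polynomials of degree at most two in the coefficients of the forms and the entries of the maps $P_{n,\theta}$. By Step 3, some minor of order $d_\theta R+J$ is a nonzero polynomial. The user draws its variables independently and uniformly from $\F$. By the Schwartz--Zippel lemma \cite{Schwartz}, the minor vanishes with probability at most its degree divided by $|\F|$. This is at most $2(d_\theta R+J)/q^s$, which tends to zero as $s\to\infty$. When the minor does not vanish, \eqref{eq_J} gives
\begin{align}
\operatorname{rank}\,[\,\Phi_0\ \ \Phi_1\,]\geq d_\theta R+\operatorname{rank}\Phi_1.
\end{align}
Then $\Phi_0$ is injective, and its range meets the range of $\Phi_1$ only in zero. The user therefore recovers $\mathbf{w}$. This argument applies to every $(\theta,\bH)$.

\subsubsection{Download Cost}

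The user downloads $NB^K|\cU|$ symbols of $\F$ for $R$ stripes over $\F$. By \eqref{eq_U}, \eqref{eq_R} and Lemma~\ref{lem_count},
\begin{align}
\lim_{B\to\infty}\frac{NB^K|\cU|}{R}=\frac{N}{1-\eta}\sum_{j=1}^m\gamma_j=\frac{1}{1-\eta}\sum_{j=1}^K\frac{d_1\cdots d_j}{N^{j-1}}.
\end{align}
To combine the $T$ segments, let $\ell$ grow through the common multiples of their values of $R$. We add the downloads, divide by $L=kT\ell$, and let $\eta\to0$. This gives \eqref{eq_main} and completes the proof of Theorem~\ref{thm_main}.

\section{Conclusion}

We have determined the capacity of one-round PIR with private prefix caches from non-colluding Reed--Solomon coded databases. The optimal download cost is a sum of products of the code dimensions that remain after the cache is subtracted. Under replication each dimension is zero or one, and the products reduce to the linear formula of \cite{WU}. Under coding, the best prefix cache is spread evenly over the accessible messages and also over their stripes. It then lowers the effective rate of the storage code, and it can beat the caching of whole stripes by an arbitrarily large factor. Hiding which messages are cached is no longer always free.

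Our optimality statements concern the caching schemes \eqref{eq_nested}. We have not treated caches that code across messages, or databases that collude. The scheme also needs very long messages, and we do not know the shortest message length that approaches the capacity.

\end{document}
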